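# On Robust Stability and Linear Convergence of Adversarial Reinforcement Learning with General Optimizers and Large Gradient Errors: The Linear Quadratic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adversarial reinforcement learning (RARL) trains a controller against a learned disturbance. For linear quadratic (LQ) systems, Zhang, Hu and Başar (2020) proved that natural policy gradient with an exact inner loop keeps the controller robustly stable and converges at rate $O(1/N)$. We show that neither the natural gradient nor exactness is needed. We give the adversary an arbitrarily small *opening move*, which changes neither the equilibrium gains nor the natural gradient. Then, for small constant stepsizes, *every* gradient-related update rule keeps a uniform $\mathcal H_\infty$ margin and converges linearly from every robustly stabilizing controller. This covers plain and natural gradients, sign and coordinate descent, arbitrarily varying bounded preconditioners, and Adam. Robust stability survives bounded, adversarially chosen gradient errors *of any size*. The guarantees extend to any finite number of updates per player, provided the adversary learns faster. Two examples show that the opening move cannot be dropped in general, and that the margin can be exponentially small in the dimension.

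## 1 Introduction

A policy trained in simulation must cope with dynamics that the simulator omits. RARL [2] represents the omitted part by a second agent and trains both agents by policy optimization. In control applications, the controller should remain robust throughout this process.

Zhang, Hu and Başar [1] studied this requirement for LQ systems. Their main result, Theorem 4.2, concerns a double-loop method: the adversary computes an exact best response, and the controller takes an exact natural policy gradient (NPG) step. From a robustly stabilizing start, the iterates stay robustly stabilizing and converge at rate $O(1/N)$.

The difficulty is that the worst-case cost stays finite at the boundary of the robustly stabilizing set, so decreasing the cost does not imply safety. The proof in [1] uses a special property of NPG, which decreases the whole value matrix in the semidefinite order. Most optimizers lack this property, and gradient errors can destroy it.

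We show that safety follows from the landscape itself. The norm of the gradient is a barrier, and no sequence of sufficiently steep descent steps can make it large. Our contributions are as follows.

- We prove robust stability and global linear convergence of the last iterate for all gradient-related update rules. Robust stability persists under gradient errors with any prescribed bound (Theorem 4.4).
- We remove the exact inner loop. The players may alternate any fixed numbers of steps, or move simultaneously, each with its own optimizer (Theorem 4.7).
- We identify two limits of such a general guarantee (§3). It needs a small opening move for the adversary, and its constants cannot be polynomial in the dimension.

**Related work.** Nested policy methods for zero-sum LQ games were analyzed in [4, 5], building on the LQR theory of [20]. The implicit regularization of NPG and Gauss–Newton updates was established in [3]. The closest improvement of [1] that we know is by Cui, Başar and Jiang [6]. They prove a global linear rate for Gauss–Newton policy iteration, and convergence to a neighborhood when the updates are perturbed by sufficiently small errors. For finite horizons, [7, 8] analyze sampled nested NPG, with last-iterate guarantees in [8]. Each of these results concerns particular update rules.

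More recently, Lee [9] proved linear convergence of a single-loop actor–critic method that tracks value iteration. It needs no stabilizing initialization, and its iterates need not be robustly stabilizing. Thömmes et al. [10] show that in general-sum games the preconditioner can decide whether stability is lost. Pai et al. [11] show that stationary points of continuous-time mixed $\mathcal H_2/\mathcal H_\infty$ design are globally optimal.

Several ideas below are borrowed. Lemma A.1 is a trajectory form of the convex change of variables used in [11, 12, 13], and we combine it with the usual Slater bound on multipliers. The inequality in Lemma 4.2 is of Poliquin's primal-lower-nice type [14]. The potential in §A.7 follows [15]. The main new step is Proposition 4.3.

## 2 Preliminaries

### 2.1 LQ RARL and Robust Stability

Consider the system
$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^{m_1},\quad w_t\in\mathbb R^{m_2},$$
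with stage cost $x^\top Qx+u^\top R^uu-w^\top R^ww$ and positive definite weights. The protagonist minimizes with $u=-Kx$, and the adversary maximizes with $w=-Lx$. After a linear change of coordinates, $Q$, $R^u$ and $R^w$ are identity matrices.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $|x|_P^2=x^\top Px$. Let $A_K=A-BK$ and $\mathcal T(K)(z)=(I+K^\top K)^{1/2}(zI-A_K)^{-1}C$. As in [1, Lemma 5.2], the *robustly stabilizing* controllers form the open set
$$\mathcal K=\{K:\ \rho(A_K)<1,\ \|\mathcal T(K)\|_\infty<1\}.$$
We assume that $\mathcal K\neq\emptyset$ and use two classical facts.

**Fact 2.1** (Bounded real lemma; see [3, 16])**.** The following are equivalent.

1. $K\in\mathcal K$.
2. $\rho(A_K)<1$, and there is a (unique) $P\succeq0$ such that
$$P=I+K^\top K+A_K^\top\widetilde PA_K,\qquad \widetilde P:=P+PCH^{-1}C^\top P,\qquad H:=I-C^\top PC\succ0,\tag{2.1}$$
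and $F:=A_K-CL_K$ is stable, where $L_K:=-H^{-1}C^\top PA_K$.
3. There are $\bar P\succ0$ and $\varepsilon>0$ such that, for all $x,w$,
$$|A_Kx+Cw|_{\bar P}^2+|x|^2+|Kx|^2-|w|^2\le|x|_{\bar P}^2-\varepsilon(|x|^2+|w|^2).\tag{2.2}$$

We write $P_K,H_K,F_K$ when needed, and set $E_K=K-B^\top P_KF_K=K-B^\top\widetilde P_KA_K$. These matrices are smooth on $\mathcal K$ by the implicit function theorem. Completing the square gives
$$|A_Kx+Cw|_P^2+|x|^2+|Kx|^2-|w|^2=|x|_P^2-|w+L_Kx|_H^2.\tag{2.3}$$
In particular, $P_K$ satisfies (2.2) with $\varepsilon=0$.

**Fact 2.2** ([16, Chapter 3], [17])**.** The game Riccati equation has a stabilizing solution $P^*$. Its Nash equilibrium gains satisfy $K^*\in\mathcal K$, $P_{K^*}=P^*$, $E_{K^*}=0$ and $L^*=L_{K^*}$.

### 2.2 Policy-Based RARL with General Optimizers

**The opening move.** Fix $\sigma>0$, as small as desired. Let $\xi$ be the random initial state of [1], with $\mathbb E\xi\xi^\top=\Sigma_0\succeq\mu I\succ0$, and let $\zeta\sim\mathcal N(0,I_{m_2})$ be independent of it. Before the episode, a noise $\sigma\zeta$ enters the disturbance channel. The adversary may change it to $W\zeta$ at the usual quadratic price, so that $x_0=\xi+CW\zeta$.

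Put $y=(L,W)$ and $\Sigma_0^W=\Sigma_0+CWW^\top C^\top$. For a stabilizing pair $(K,L)$ with value matrix $P_{K,L}$, the cost is
$$\mathcal C(K,y)=\operatorname{Tr}(P_{K,L}\Sigma_0^W)-|W-\sigma I|^2.$$
The objective of [1] is the case $\sigma=0$, $W=0$.

Let $\Sigma_{K,y}=\mathbb E\sum_tx_tx_t^\top\succeq\mu I$. For $K\in\mathcal K$, define $W_K=\sigma H_K^{-1}$ and
$$J(K)=\max_W\big\{\operatorname{Tr}(P_K\Sigma_0^W)-|W-\sigma I|^2\big\}=\operatorname{Tr}(P_K\Sigma_0)+\sigma^2\operatorname{Tr}(H_K^{-1}-I).\tag{2.4}$$
The added term equals $\sigma^2\operatorname{Tr}(C^\top\widetilde P_KC)$, a multiple of one of the mixed-design costs in [3]. Summing (2.3) along a trajectory and completing the square in $W$ gives
$$D(K,y):=J(K)-\mathcal C(K,y)=\mathbb E\sum_t|(L-L_K)x_t|_{H_K}^2+|H_K^{1/2}(W-W_K)|^2.\tag{2.5}$$
Thus $y_K=(L_K,W_K)$ is the best response. With $\Sigma_K=\Sigma_{K,y_K}$, the policy gradient formula [1, Lemma A.3] yields
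$$\nabla J(K)=\nabla_K\mathcal C(K,y_K)=2E_K\Sigma_K.$$
The set $\mathcal K$, the gains $(K^*,L^*)$ and the natural gradient $2E_K$ do not depend on $\sigma$. We write
$$J^*=J(K^*),\qquad g(K)=|\nabla J(K)|,\qquad \mathcal K_a=\{K\in\mathcal K:J(K)\le a\}.$$

**Update directions.** We use a quantitative version of gradient-related directions [18].

**Definition 2.3.** For $\theta\in(0,1]$, a direction $s$ is *$\theta$-admissible for $v$* if
$$\langle s,v\rangle\ge\theta|s||v|,\qquad \theta\min\{1,|v|\}\le|s|\le|v|/\theta.$$

Examples are $v$ itself, the clipped vector $v/\max\{1,|v|\}$, and $Mv$ for any self-adjoint $M$ with spectrum in $[\theta^{1/2},\theta^{-1/2}]$. If $v$ has $p$ entries, then $|v|\operatorname{sign}(v)$ and the restriction of $v$ to an entry of largest magnitude are $p^{-1/2}$-admissible. A fixed linear change of parameters only changes $\theta$, so our normalization of the weights loses no generality.

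## 3 Stability Issues for General Optimizers

### 3.1 Stability Issue without the Opening Move

The guarantee of [1] does not extend verbatim even to the plain gradient.

**Example 3.1.** Let $\sigma=0$, $d=3$, $A=0$, $B=e_3$, $C=(\frac12,\frac12,0)^\top$ and $\Sigma_0=\operatorname{diag}(1,2,1)$. For $K=(k_1,k_2,0)$ we have $A_K^2=0$ and
$$\|\mathcal T(K)\|_\infty^2=\tfrac12\big(1+(k_1+k_2)^2\big).$$
When this is below one, substitution in (2.1) gives $P_K=I+2K^\top K$, $L_K=0$ and $\nabla J(K)=4K\Sigma_0$.

Start gradient descent at $K_0=(8,-8,0)\in\mathcal K$ with any stepsize $\eta\le1/8$. Until it leaves $\mathcal K$, its iterates are $k_1=8q_n$ and $k_2=-8(1-8\eta)^n\ge-8q_n^2$, where $q_n=(1-4\eta)^n$. Some $q_n$ lies in $[\frac13,\frac23]$, and then $k_1+k_2\ge16/9$. Robust stability is therefore lost for every such stepsize.

Here the adversary's best response is zero all the way to the boundary, so the gradient gives no warning. The opening move removes this degeneracy.

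### 3.2 Loss of Margin with the Opening Move

Even for $\sigma>0$, the cost $J$ is not a barrier, and admissible descent can approach the boundary closely.

**Example 3.2.** Let $A=0$, $B=-I_d$, $C=I_d/5$ and $\Sigma_0=I_d$. There is a constant $c$, depending only on $\sigma$, with the following property. For each $d\ge2$ there is a $K_0\in\mathcal K$ with $1-\|\mathcal T(K_0)\|_\infty\ge1/(cd^2)$. From this $K_0$, for every small stepsize, some run with exact gradients and $(cd^{3/2})^{-1}$-admissible directions reaches
$$1-\|\mathcal T(K_n)\|_\infty\le c\,4^{-d}.$$
The construction is given in §A.9.

We now show that this loss of margin always stops.

## 4 Algorithms and Theory

### 4.1 A General Double-Loop Algorithm

The protagonist receives an estimate $v_n$ of $\nabla J(K_n)$ and updates
$$K_{n+1}=K_n-\eta s_n,\qquad s_n\ \text{is $\theta$-admissible for }v_n.\tag{4.1}$$
The error $\nu_n=|v_n-\nabla J(K_n)|$ may come from sampling, an inexact inner loop, or corruption. Both $v_n$ and $s_n$ may depend arbitrarily on the past. Our statements apply to finite as well as infinite runs.

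### 4.2 Outer Loop Analysis

All proofs are in Appendix A. The first lemma says that $g$ has the barrier property that $J$ lacks.

**Lemma 4.1** (Landscape)**.** For every $\Gamma$, the set $\mathcal G_\Gamma=\{K\in\mathcal K:g(K)\le\Gamma\}$ is compact. For every $a$, there is a $c_a$ such that, on $\mathcal K_a$,
$$\operatorname{Tr}\Sigma_K\le c_a(1+g(K)),\qquad \mu|K-K^*|^2\le J(K)-J^*\le c_a\,g(K)^2.$$

The second lemma bounds the nonconvexity of $J$ by its gradient, uniformly up to the boundary.

**Lemma 4.2.** For every $a$, there is a $b>0$ such that, for all $K,K'\in\mathcal K_a$,
$$J(K')\ge J(K)+\langle\nabla J(K),K'-K\rangle-b\max\{1,g(K)\}\,|K'-K|^2.$$

The barrier $g$ need not decrease along a run. It nevertheless stays bounded.

**Proposition 4.3** (Preserving Robust Stability)**.** For every $\theta\in(0,1]$ and $G\ge1$, there is a finite $\Gamma(\theta,G)\ge G$ with the following property. Let $K_0,\dots,K_n\in\mathcal K$ satisfy $g(K_0)\le G$ and
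$$J(K_k)-J(K_{k+1})\ge\theta\,g(K_{k+1})\,|K_{k+1}-K_k|\quad\text{whenever } g(K_{k+1})>G.\tag{4.2}$$
Then $g(K_n)\le\Gamma(\theta,G)$.

The proof considers the last visit to each of a geometric sequence of gradient levels. The normalized gradients at these visits turn out to be pairwise $\theta/2$ apart. A sphere holds only boundedly many such points, so only boundedly many levels can be crossed.

Condition (4.2) asks nothing of steps that end where the gradient is moderate. This is why large errors can be tolerated.

**Theorem 4.4.** Let $\sigma>0$, $K_0\in\mathcal K$, $\theta\in(0,1]$ and $\bar\nu\in[0,\infty)$ be arbitrary. There are $\delta,\bar\eta,c>0$ such that every run of (4.1) with $0<\eta\le\bar\eta$ and $\nu_n\le\bar\nu$ satisfies, for all $n$,
$$K_n\in\mathcal K,\qquad\|\mathcal T(K_n)\|_\infty\le1-\delta,$$
$$J(K_{n+1})-J^*\le(1-\eta/c)\big(J(K_n)-J^*\big)+c\,\eta\,\nu_n^2.$$
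Consequently,
$$\mu|K_n-K^*|^2\le(1-\eta/c)^n\big(J(K_0)-J^*\big)+c^2\sup_k\nu_k^2.$$

The errors may exceed the true gradient throughout any prescribed compact subset of $\mathcal K$. They can then prevent progress, but they cannot destroy robust stability.

**Remark 4.5** (The case $\sigma=0$)**.** The proof uses $\sigma>0$ only to bound $H_K^{-1}$. If $\sigma=0$ and $J(K_0)\|\Sigma_0^{-1/2}C\|^2<1$, such a bound already holds on $\mathcal K_{J(K_0)}$, because $\|C^\top P_KC\|\le J(K)\|\Sigma_0^{-1/2}C\|^2$. Theorem 4.4 with $\bar\nu=0$ then holds for the unmodified objective. One intersects $\mathcal G_\Gamma$ with this sublevel set in the proof.

### 4.3 Inner Loop Analysis

We now replace the best response by gradient steps. A schedule $\alpha_n,\beta_n\in\{0,1\}$ specifies who moves:
$$K_{n+1}=K_n-\alpha_n\eta\,s_n,\qquad y_{n+1}=y_n+\beta_n\eta's_n'.\tag{4.3}$$
Here $s_n$ is $\theta$-admissible for an estimate of $\nabla_K\mathcal C(K_n,y_n)$ with error at most $\nu$. Likewise, $s_n'$ is $\theta$-admissible for an estimate of $\nabla_y\mathcal C(K_n,y_n)$ with error at most $\nu'$.

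Each player must move at least once in every $N$ consecutive steps. The alternation of [2] has $N=N_K+N_L$, where $N_K$ and $N_L$ are the numbers of updates per turn. Simultaneous play has $N=1$.

**Lemma 4.6.** For all $\Gamma$ and $\bar D$, the set
$$\Omega=\{(K,y):\ K\in\mathcal G_\Gamma,\ \rho(A_K-CL)<1,\ D(K,y)\le\bar D\}$$
is compact. There is a $c$ such that, on $\Omega$,
$$|y-y_K|^2+|\nabla_KD|^2\le cD,\qquad D\le c\,|\nabla_y\mathcal C|^2.$$

**Theorem 4.7.** Let $\sigma>0$ and $K_0\in\mathcal K$, and let $y_0$ be such that $(K_0,L_0)$ is stabilizing; $y_0=0$ is allowed. Fix any $\theta\in(0,1]$, $N\ge1$ and $\bar\nu<\infty$. There are $\delta,\bar\eta,\kappa,\bar\nu',c>0$ such that, if
$$0<\eta'\le\bar\eta,\qquad0<\eta\le\kappa\eta',\qquad\nu\le\bar\nu,\qquad\nu'\le\bar\nu',$$
then every run of (4.3) satisfies, for all $n$,
$$K_n\in\mathcal K,\qquad\|\mathcal T(K_n)\|_\infty\le1-\delta,\qquad\rho(A-BK_n-CL_n)\le1-\delta,$$
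$$|K_n-K^*|^2+|L_n-L^*|^2\le c\big(e^{-\eta n/c}+\nu^2+\nu'^2\big).$$

With exact gradients, a fixed finite inner loop therefore leaves no residual error. Note that the adversary's errors must be small, whereas the protagonist's need only be bounded.

### 4.4 Natural Gradient, Adam, and Line Search

**Corollary 4.8.** Let $K_0\in\mathcal K$ and use exact gradients of $J$. Each of the following methods keeps a uniform $\mathcal H_\infty$ margin and converges linearly to $K^*$.

1. NPG and Gauss–Newton, with a small constant stepsize.
2. Adam [19], with any averaging parameters in $[0,1)$, any offset $\epsilon>0$, and a small constant stepsize.
3. Any $\theta$-admissible rule with backtracking. Here the stepsize is the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ for which $K'=K_n-\eta s_n$ lies in $\mathcal K$ and
$$J(K_n)-J(K')\ge\tfrac\eta2\langle s_n,\nabla J(K_n)\rangle\max\{1,\,g(K')/g(K_n)\}.$$
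The method stops if $g(K_n)=0$.

The third method requires no knowledge of the constants in Theorem 4.4.

**Remark 4.9** (The stepsize of [1])**.** For NPG itself, no smaller stepsize is needed. At the stepsize of [1, Theorem 4.2], its proof gives $K_n\in\mathcal K$, $P_{K_{n+1}}\preceq P_{K_n}$ and a decrease of the trace proportional to $\eta|E_{K_n}|^2$. By (2.4), $J$ decreases by at least a constant multiple of this amount. Lemma 4.1 gives $g\le2c_a|E_K|(1+g)$, and hence $J-J^*\le\min\{a,c_ag^2\}\le c|E_K|^2$ on $\mathcal K_a$. The rate is therefore linear. This special case is the NPG analogue of [6, Theorem 1], and we do not count it as a contribution.

## 5 Concluding Remarks

Once the adversary has a small opening move, robust stability during LQ RARL is shared by all gradient-related optimizers and survives large gradient errors. Linear convergence needs neither an exact inner loop nor monotone value matrices.

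Our results still require a robustly stabilizing start and, for finite inner loops, a faster adversary. The constants are also large. Our bound on $\Gamma$ is doubly exponential in $m_1d$, while Example 3.2 forces only a single exponential. Closing this gap remains open.

## A Proofs

The letter $c$ denotes a positive constant that may change between occurrences. It never depends on the iteration, the stepsizes or the particular run. We abbreviate $J_k=J(K_k)$ and $g_k=g(K_k)$.

### A.1 A Comparison Inequality

**Lemma A.1.** Let $K\in\mathcal K$, with associated matrices $P,F,E$. Suppose that $\bar K$ satisfies (2.2) with some $\bar P\succ0$ and $\varepsilon\ge0$. Put $S=\bar P^{-1}P$ and $Z=P\bar P^{-1}P-P$. Then $Z\succeq P-\bar P$, and every trajectory $x_t=F^tx_0$ satisfies
$$x_0^\top Zx_0+\varepsilon\sum_t|Sx_t|^2\le2\sum_t\langle(K-\bar K)Sx_t,Ex_t\rangle.\tag{A.1}$$
Consequently,
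$$\operatorname{Tr}(Z\Sigma_0^{W_K})+\varepsilon\operatorname{Tr}(S\Sigma_KS^\top)\le\langle(K-\bar K)S,\nabla J(K)\rangle.\tag{A.2}$$

*Proof.* First, $Z-(P-\bar P)=(P-\bar P)\bar P^{-1}(P-\bar P)\succeq0$.

Fix $x$, and set $x_+=Fx$, $p=Px$, $p_+=Px_+$, $w=-L_Kx$ and $\bar x=Sx$. Equations (2.1) and (2.3) give
$$w=C^\top p_+,\qquad p=x+K^\top Kx+A_K^\top p_+,\qquad|w|^2-|x|^2-|Kx|^2=|x_+|_P^2-|x|_P^2.\tag{A.3}$$
Apply (2.2) for $\bar K$ at $(\bar x,w)$, and bound its three positive terms by
$$|A_{\bar K}\bar x+Cw|_{\bar P}^2\ge2\langle A_{\bar K}\bar x+Cw,p_+\rangle-|p_+|_{\bar P^{-1}}^2,$$
$$|\bar x|^2\ge2\langle\bar x,x\rangle-|x|^2,\qquad|\bar K\bar x|^2\ge2\langle\bar K\bar x,Kx\rangle-|Kx|^2.$$
By (A.3), $\langle Cw,p_+\rangle=|w|^2$ and
$$A_{\bar K}^\top p_++x+\bar K^\top Kx=p+(\bar K-K)^\top Ex.$$
Also $\langle\bar x,p\rangle=|\bar x|_{\bar P}^2=|p|_{\bar P^{-1}}^2$. Substituting these identities and the last one in (A.3) yields
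$$x^\top Zx-x_+^\top Zx_++\varepsilon|Sx|^2\le2\langle(K-\bar K)Sx,Ex\rangle.$$
Since $F$ is stable, summation gives (A.1). Taking expectations gives (A.2). ∎

### A.2 Proof of Lemma 4.1

**Step 1: Compactness.** Fix a triple $(\bar K,\bar P,\varepsilon)$ satisfying (2.2) with $\varepsilon>0$. Setting $x=0$ there shows that $\bar H:=I-C^\top\bar PC\succeq\varepsilon I$.

Let $\pi=\|P_K\|$ and $W=W_K$. Since $P_K\succeq I+K^\top K$, the right side of (A.2) is at most $c\,g(K)\pi^{3/2}$. The terms on the left satisfy
$$\operatorname{Tr}(Z\Sigma_0)\ge\mu\pi^2/\|\bar P\|-\pi\operatorname{Tr}\Sigma_0,\qquad\operatorname{Tr}(S\Sigma_KS^\top)\ge\operatorname{Tr}\Sigma_K/\|\bar P\|^2,$$
$$\operatorname{Tr}(W^\top C^\top ZCW)\ge\operatorname{Tr}\big(W^\top(\bar H-H_K)W\big)\ge\varepsilon|W|^2-\sigma\operatorname{Tr}W.$$
Hence, throughout $\mathcal K$,
$$\pi^2+|W_K|^2+\operatorname{Tr}\Sigma_K\le c\big(1+g(K)\pi^{3/2}\big).\tag{A.4}$$
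On $\mathcal K_a$ we have $\pi\le a/\mu$, which proves the bound on $\operatorname{Tr}\Sigma_K$.

On $\mathcal G_\Gamma$, (A.4) bounds $P_K$, and therefore also $K$, $\Sigma_K$ and $H_K^{-1}=W_K/\sigma$. Any sequence in $\mathcal G_\Gamma$ thus has a subsequence along which all these matrices converge. The limits satisfy (2.1) with $H\succ0$, as well as
$$P\succeq I+A_K^\top PA_K,\qquad\Sigma\succeq\mu I+F\Sigma F^\top.$$
These Lyapunov inequalities make $A_K$ and $F$ stable. The limit lies in $\mathcal K$ by Fact 2.1, and in $\mathcal G_\Gamma$ by continuity.

**Step 2: Growth and gradient dominance.** Apply (A.1) at $K^*$, where $E=0$, with comparison triple $(K,P_K,0)$. This gives $P_K\succeq P^*$. Hence $H_K^{-1}\succeq H_{K^*}^{-1}$. Also $\widetilde P_K\succeq\widetilde P^*$, because $|x|_{\widetilde P}^2=\max_w(|x+Cw|_P^2-|w|^2)$.

With $\Delta=K-K^*$, the identity $E_{K^*}=0$ now gives
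$$P_K\succeq I+K^\top K+A_K^\top\widetilde P^*A_K=P^*+\Delta^\top(I+B^\top\widetilde P^*B)\Delta.$$
Thus $J(K)-J^*\ge\mu|\Delta|^2$.

Finally, use (2.4), and then (A.2) with the triple $(K^*,P^*,0)$. Since $P^*\succeq I$,
$$J(K)-J^*\le\operatorname{Tr}\big((P_K-P^*)\Sigma_0^{W_K}\big)\le\pi\,g(K)|\Delta|.$$
Combining the last two bounds gives $J(K)-J^*\le a^2g(K)^2/\mu^3$ on $\mathcal K_a$. ∎

### A.3 Proof of Lemma 4.2

Let $(x_t,w_t)$ be the trajectory of $(K,y_K)$. Replay the same $x_0$ and the same sequence $(w_t)$ against $K'$, and call the resulting states $x_t'$. With $\Delta=K'-K$ and $e_t=x_t'-x_t$, we have $e_0=0$ and
$$e_{t+1}=A_Ke_t-B\Delta x_t'=A_{K'}e_t-B\Delta x_t.\tag{A.5}$$
By (2.3) and (2.4), the replay costs at most $J(K')$. The disturbance penalties in the two plays agree, so convexity of the square gives
$$J(K')-J(K)\ge2\,\mathbb E\sum_t\big(\langle(I+K^\top K)x_t,e_t\rangle+\langle Kx_t,\Delta x_t'\rangle\big).$$
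Put $p_t=P_Kx_t$. By (A.3) and (A.5), the first terms sum to
$$\sum_t\langle p_t-A_K^\top p_{t+1},e_t\rangle=\sum_t\langle p_{t+1},e_{t+1}-A_Ke_t\rangle=-\sum_t\langle B^\top p_{t+1},\Delta x_t'\rangle.$$
Since $E_Kx_t=Kx_t-B^\top p_{t+1}$, it follows that
$$J(K')-J(K)\ge\langle\nabla J(K),\Delta\rangle+2\,\mathbb E\sum_t\langle E_Kx_t,\Delta e_t\rangle.$$

On $\mathcal K_a$, both $K$ and $P_K$ are bounded, so $\|E_Kx\|_{\ell_2}\le c\|x\|_{\ell_2}$. The inequalities $I+A_{K'}^\top P_{K'}A_{K'}\preceq P_{K'}\preceq(a/\mu)I$ give $\sum_t\|A_{K'}^t\|\le c$. Hence (A.5) yields $\|e\|_{\ell_2}\le c|\Delta|\|x\|_{\ell_2}$.

The last term above is therefore at least $-c|\Delta|^2\operatorname{Tr}\Sigma_K$. Lemma 4.1 completes the proof. ∎

### A.4 Proof of Proposition 4.3

**Step 1: Reduction to a short path.** Delete consecutive repetitions, and discard all terms before the last one with $g_k\le G$. By (4.2), $J$ decreases along what remains. The remaining terms thus lie in $\mathcal K_a$, where $a=\max_{\mathcal G_G}J$.

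Take $b$ from Lemma 4.2 and set $G_0=\max\{G,8ab/\theta^2\}$. Discard all terms before the last one with $g_k\le G_0$, and relabel. Now $g_0\le G_0<g_k$ for all $k\ge1$. Since $J\ge0$, (4.2) gives
$$\sum_k|K_{k+1}-K_k|\le\frac a{\theta G_0}\le\frac\theta{8b}.\tag{A.6}$$
Lemma 4.2 then gives $J_k-J_{k+1}\le2\max\{1,g_k\}|K_{k+1}-K_k|$. Comparing with (4.2), we obtain
$$g_{k+1}\le(2/\theta)\max\{1,g_k\}.\tag{A.7}$$

**Step 2: Last visits.** Set $G_l=(16/\theta^2)^lG_0$, and suppose that $g_n>G_m$. For $1\le l\le m$, let $i_l$ be the last index with $g_{i_l}\le G_l$. The next gradient norm exceeds $G_l$, so (A.7) implies
$$8G_{l-1}/\theta<g_{i_l}\le G_l.$$
In particular, $i_1<\dots<i_m$.

**Step 3: Separation.** Take $i=i_l$ and $j=i_{l'}$ with $l<l'$. Then $1<g_i\le\theta g_j/8$, and $g_k>g_i$ for all $k>i$. Let $\lambda>0$ be the length of the path from $K_i$ to $K_j$. Put $\Delta=K_i-K_j$ and $u_k=\nabla J(K_k)/g_k$.

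We have $|\Delta|\le\lambda$, and (A.6) gives $b|\Delta|^2\le\theta\lambda/8$. Applying Lemma 4.2 at each endpoint yields
$$g_j\big(\langle u_j,\Delta\rangle-\theta\lambda/8\big)\le J_i-J_j\le g_i\big(\langle u_i,\Delta\rangle+\theta\lambda/8\big)\le2g_i\lambda.$$
Summing (4.2) gives $J_i-J_j\ge\theta g_i\lambda$. Therefore
$$\langle u_i,\Delta\rangle\ge\frac{7\theta\lambda}8,\qquad\langle u_j,\Delta\rangle\le\frac{2g_i\lambda}{g_j}+\frac{\theta\lambda}8\le\frac{3\theta\lambda}8.$$
It follows that $|u_i-u_j|\ge\theta/2$.

**Step 4: Packing.** The open balls of radius $\theta/4$ around $u_{i_1},\dots,u_{i_m}$ are disjoint. They lie in the ball of radius $1+\theta/4$ in $\mathbb R^{m_1d}$. Comparing volumes gives $m\le(1+4/\theta)^{m_1d}$. We may therefore take
$$\Gamma(\theta,G)=G_0\,(16/\theta^2)^{1+(1+4/\theta)^{m_1d}}.\qquad∎$$

### A.5 Proof of Theorem 4.4

We first record two estimates for a direction $s$ that is $\theta$-admissible for $v$.

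**Estimate 1.** Let $K'=K-\eta s$. Suppose that the segment $[K,K']$ lies in $\mathcal K$, and that $|\nabla J-v|\le\omega$ on it. If $g(K')\ge4\omega/\theta$, integration along the segment gives
$$J(K)-J(K')\ge|K'-K|(\theta|v|-\omega)\ge|K'-K|(\theta g(K')-2\omega)\ge\tfrac\theta2g(K')|K'-K|.\tag{A.8}$$

**Estimate 2.** Suppose that $|v|\le R$ with $R\ge1$, that $|v-q|\le\nu$, and that $\eta\le\theta^4/(2\ell R)$ for some $\ell>0$. Then
$$-\eta\langle s,q\rangle+\frac\ell2\eta^2|s|^2\le-\frac{\theta^2}{4R}\eta|q|^2+\frac{2R}{\theta^4}\eta\nu^2.\tag{A.9}$$
To see this, put $\gamma=\theta^2/R$. Admissibility gives
$$\langle s,q\rangle\ge\gamma|v|^2-\nu|v|/\theta\ge\tfrac34\gamma|v|^2-\nu^2/(\gamma\theta^2),\qquad\tfrac\ell2\eta|s|^2\le\tfrac14\gamma|v|^2.$$
Now use $|v|^2\ge|q|^2/2-\nu^2$.

**Robust stability.** Set
$$G=\max\{g_0+1,\ 4(\bar\nu+1)/\theta\},\qquad\Gamma=\Gamma(\theta/2,G).\tag{A.10}$$
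By Lemma 4.1, the closed $r$-neighborhood of $\mathcal G_\Gamma$ lies in $\mathcal K$ for some $r>0$. Let $\ell$ bound the Hessian of $J$ there. Put $R=\Gamma+\bar\nu$, and choose $\bar\eta$ so that
$$\bar\eta R/\theta\le\min\{r,1/\ell\},\qquad\bar\eta\le\theta^4/(2\ell R).$$

Suppose that $K_0,\dots,K_n\in\mathcal G_\Gamma$. For each $k\le n$, the segment $[K_k,K_{k+1}]$ lies in this neighborhood, and $|\nabla J-v_k|\le\bar\nu+1$ on it. By (A.8), condition (4.2) holds with $\theta/2$. Proposition 4.3 then gives $K_{n+1}\in\mathcal G_\Gamma$.

By induction, the whole run stays in $\mathcal G_\Gamma$. The continuous function $\|\mathcal T(K)\|_\infty$ has a maximum below one on this compact set, which defines $\delta$.

**Convergence.** Taylor's inequality and (A.9), with $q=\nabla J(K_n)$, give
$$J_{n+1}\le J_n-\eta g_n^2/c+c\eta\nu_n^2.$$
Apply Lemma 4.1 with $a=\max_{\mathcal G_\Gamma}J$. After reducing $\bar\eta$ so that $\bar\eta<c$, iterating the resulting recursion proves the last claim. ∎

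### A.6 Proof of Lemma 4.6

On the compact set $\mathcal G_\Gamma$, we have $H_K\succeq hI$ for some $h>0$, and $\sum_t\|F_K^t\|\le c$. By (2.5), $|y-y_K|^2\le cD$, so $\Omega$ is bounded.

Write the closed loop as $x_{t+1}=F_Kx_t-C(L-L_K)x_t$. By (2.5), $\mathbb E\sum_t|(L-L_K)x_t|^2\le\bar D/h$. Hence $\Sigma_{K,y}$ is bounded on $\Omega$. Passing to limits in its Lyapunov equation, as in §A.2, shows that limit pairs are stabilizing. Thus $\Omega$ is compact.

The smooth function $\nabla_KD$ is Lipschitz on $\Omega$ and vanishes at $(K,y_K)$. This gives $|\nabla_KD|^2\le cD$.

For the last inequality, (2.3) gives $P_{K,L}\preceq P_K$, so $\hat H:=I-C^\top P_{K,L}C\succeq hI$. Let $\hat E=-\hat HL-C^\top P_{K,L}A_K$, so that $\nabla_L\mathcal C=2\hat E\Sigma_{K,y}$. With $\Delta=L_K-L$, the cost difference identity [1, (B.2)] reads
$$P_K-P_{K,L}=\sum_t(F_K^\top)^t\big(\Delta^\top\hat E+\hat E^\top\Delta-\Delta^\top\hat H\Delta\big)F_K^t.$$
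The bracket is at most $\hat E^\top\hat E/h$. Therefore
$$J(K)-\mathcal C(K,(L,W_K))\le c|\hat E|^2\le c|\nabla_L\mathcal C(K,y)|^2.$$
Finally, $\mathcal C$ is $2h$-strongly concave in $W$, so
$$\mathcal C(K,(L,W_K))-\mathcal C(K,y)\le|\nabla_W\mathcal C(K,y)|^2/(4h).$$
Adding these two bounds finishes the proof. ∎

### A.7 Proof of Theorem 4.7

Write $D_n=D(K_n,y_n)$. Choose $G$ and $\Gamma$ by (A.10), and define $\Omega$ with $\bar D=2D_0+1$. Fix a compact neighborhood of $\Omega$ on which $K\in\mathcal K$ and $(K,L)$ is stabilizing. The Hessians of $J$ and $D$ are bounded there.

Take $\bar\eta,\kappa,\bar\nu'\le1$. For small $\bar\eta$, every step from $\Omega$ stays in this neighborhood, and $\nabla J$ varies by at most $1/2$ along the step.

**Step 1: Recursions while the run is in $\Omega$.** The protagonist's estimate differs from $\nabla J(K_n)$ by at most $\nu+|\nabla_KD|$. Apply Taylor's inequality to $J$ and to $D$, and use (A.9) and Lemma 4.6. For small $\bar\eta$ and a fixed $c_1\ge1$, we obtain
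$$J_{n+1}\le J_n-\alpha_n\eta g_n^2/c_1+c_1\eta(D_n+\nu^2),\tag{A.11}$$
$$D_{n+1}\le(1-\beta_n\eta'/c_1)D_n+c_1\alpha_n\eta(g_n^2+D_n+\nu^2)+c_1\eta'\nu'^2.\tag{A.12}$$
In (A.12), the effect of the $K$-step is bounded using $|s_n|\le(g_n+|\nabla_KD|+\nu)/\theta$.

Let $\tau_n=\min\{j\ge0:\beta_{n+j}=1\}<N$, extending the schedule if the run is finite. Set $\omega_n=1+\tau_n\eta'/(2c_1N)\in[1,2]$. If $\beta_n=0$, then $\tau_{n+1}=\tau_n-1$. If $\beta_n=1$, then $\omega_n=1$ and $\omega_{n+1}\le1+\eta'/(2c_1)$. In both cases,
$$\omega_{n+1}(1-\beta_n\eta'/c_1)\le\omega_n\big(1-\eta'/(4c_1N)\big).$$
Put $c_2=8c_1N$ and $U_n=\max\{\omega_nD_n-c_2^2\nu'^2,\,0\}$. If $\kappa\le1/(2c_1c_2)$, then (A.12) yields
$$U_{n+1}\le(1-\eta'/c_2)U_n+c_2\alpha_n\eta(g_n^2+\nu^2).\tag{A.13}$$

**Step 2: The run stays in $\Omega$.** Suppose that iterates $0,\dots,n$ lie in $\Omega$. By (A.13), for $k\le n+1$,
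$$D_k\le2D_0e^{-\eta'k/c_2}+c_2^2\kappa(\Gamma^2+\bar\nu^2)+c_2^2\nu'^2.$$
Choose $\delta_0\in(0,1]$ so that $D\le\delta_0$ implies $|\nabla_KD|\le1/2$ on $\Omega$. Reduce $\kappa$ and $\bar\nu'$ until the last two terms sum to at most $\delta_0/2$. Then $D_{n+1}\le\bar D$. Moreover, $D_k\le\delta_0$ whenever
$$k\ge k_0:=\big\lceil(c_2/\eta')\log(1+4D_0/\delta_0)\big\rceil.$$

We check (4.2), with $\theta/2$, for each step $k\le n$.

- If $k<k_0$, then $g_{k+1}\le g_0+c\eta k_0\le g_0+c\kappa\le G$ for small $\kappa$. There is nothing to check.
- If $k\ge k_0$ and $K$ does not move, the condition is trivial.
- If $k\ge k_0$ and $K$ moves, its gradient estimate is within $\bar\nu+1$ of $\nabla J$ along the whole step. Then (A.8) applies.

Proposition 4.3 gives $g_{n+1}\le\Gamma$, which closes the induction. Compactness of $\Omega$ gives both stability margins.

**Step 3: Convergence.** Let $V_n=J_n-J^*+U_n/(2c_1c_2)$. Combine (A.11) and (A.13), using $D_n\le U_n+c_2^2\nu'^2$:
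$$V_{n+1}\le V_n-\frac{\alpha_n\eta}{2c_1}g_n^2-\Big(\frac{\eta'}{2c_1c_2^2}-c_1\eta\Big)U_n+c\eta(\nu^2+\nu'^2).$$
For small $\kappa$, the bracket is at least $\eta$. Lemma 4.1 then gives
$$V_{n+1}\le(1-\alpha_n\eta/c)V_n+c\eta(\nu^2+\nu'^2).$$
Every block of $N$ steps contains one with $\alpha_n=1$. Hence $V_n\le c(e^{-\eta n/c}+\nu^2+\nu'^2)$.

Finally, $L_K$ is Lipschitz on $\mathcal G_\Gamma$. Lemmas 4.1 and 4.6 therefore bound $|K_n-K^*|^2+|L_n-L^*|^2$ by $c(V_n+\nu'^2)$. ∎

### A.8 Proof of Corollary 4.8

**Part 1.** Let $a=J(K_0)$. By (2.4), the matrices $P_K$ and $H_K^{-1}$ are bounded on $\mathcal K_a$, and hence so are $K$, $\widetilde P_K$ and $E_K$. Both methods use $s=ME_K$ with $M$ symmetric. For NPG, $M$ is constant. For Gauss–Newton, $M=2(I+B^\top\widetilde P_KB)^{-1}$. In both cases, $I/c\preceq M\preceq cI$ on $\mathcal K_a$.

Put $t=\operatorname{Tr}(E_K\Sigma_KE_K^\top)$. Lemma 4.1 gives $g^2\le4t\operatorname{Tr}\Sigma_K\le ct(1+g)$. Also $|E_K|\le\min\{c,g/(2\mu)\}$. Thus
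$$\langle s,\nabla J\rangle\ge\frac{g^2}{c(1+g)},\qquad|s|\le\frac{cg}{1+g}.$$
The first bound also implies $|s|\ge g/(c(1+g))$. So $s$ is $\theta$-admissible for a single $\theta$ on all of $\mathcal K_a$. Theorem 4.4 with $\bar\nu=0$ applies by induction, since it keeps $J$ nonincreasing.

**Part 2.** Write $q_n=\nabla J(K_n)$, and let $b_1,b_2\in[0,1)$ be the averaging parameters. Entrywise, Adam uses $s_n=\hat m_n/(\hat r_n+\epsilon)$. Here $\hat m_n$ is a weighted mean of the $q_{n-k}$, and $\hat r_n$ is a weighted root mean square. Their weights sum to one and are at most $b_1^k$ and $b_2^k$, respectively.

Consider $s_n^\circ=q_n/(\operatorname{abs}(q_n)+\epsilon)$. The largest entries of $s_n^\circ$ and $q_n$ occur at the same position, and $|q_n|/(|q_n|+\epsilon)\le|s_n^\circ|\le|q_n|/\epsilon$. Hence $s_n^\circ$ is $\theta_0$-admissible for $q_n$, with
$$\theta_0=\min\{1/(m_1d),\ \epsilon,\ 1/(1+\epsilon)\}.$$
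Any $s$ with $|s-s_n^\circ|\le\theta_0|s_n^\circ|/4$ is then $\theta$-admissible for $\theta=\theta_0/2$. Take $\Gamma$ and $\ell$ from §A.5 for this $\theta$ and $\bar\nu=0$.

Suppose that $s_0,\dots,s_{n-1}$ are $\theta$-admissible. Then $K_0,\dots,K_n\in\mathcal G_\Gamma$, and $|q_{k+1}-q_k|\le(\ell\eta/\theta)|q_k|$ for $k<n$. Therefore
$$|q_{n-k}-q_n|\le\chi_k|q_n|,\qquad\chi_k=(1-\ell\eta/\theta)^{-k}-1.$$
The series $\sum_kb_1^k\chi_k$ and $\sum_kb_2^k\chi_k^2$ tend to zero as $\eta\to0$. By the triangle inequality for weighted norms,
$$|\hat m_n-q_n|+|\hat r_n-\operatorname{abs}(q_n)|=o(1)|q_n|,$$
uniformly in $n$. Since $|q_n|\le\Gamma$, this gives $|s_n-s_n^\circ|=o(1)|s_n^\circ|$. For small $\eta$, the direction $s_n$ is thus $\theta$-admissible, which closes the induction.

**Part 3.** When $g_n>0$, differentiability shows that the search terminates. Accepted steps satisfy (4.2) with $\theta/2$, so the run stays in some $\mathcal G_\Gamma$. Let $\ell$ bound the Hessian of $J$ on a neighborhood of this set. For all $\eta$ below a uniform threshold,
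$$J(K_n)-J(K')\ge\eta\langle s_n,\nabla J(K_n)\rangle\Big(1-\frac{\ell\eta}{2\theta^2}\Big),\qquad\frac{g(K')}{g_n}\le1+\frac{\ell\eta}\theta.$$
The accepted stepsizes are therefore bounded below. Hence $J_n-J_{n+1}\ge g_n^2/c$, and Lemma 4.1 gives the linear rate. ∎

### A.9 Construction for Example 3.2

Consider first $d=1$ and $k\in[\frac12,\frac34)$. Then
$$\|\mathcal T(k)\|_\infty=\frac{\sqrt{1+k^2}}{5(1-k)},\qquad P_k=13-12k^2-\sqrt{(9-16k^2)(16-9k^2)}.$$
Differentiating (2.1) gives $(1-F_k^2)P_k'=2k(1+\widetilde P_k)>0$. As $k\to\frac34$, we have $P_k\to\frac{25}4$ and $H_k\to\frac34$. The scalar cost $j(k)$ therefore increases to a finite limit $\bar\jmath$.

Use the coordinate $r=\bar\jmath-j(k)\in(0,r_0]$. The radicand has a simple zero at $\frac34$. Up to constants depending only on $\sigma$, it follows that
$$r\asymp\sqrt{3/4-k},\qquad j'(k)\asymp1/r,\qquad1-\|\mathcal T(k)\|_\infty\asymp r^2.$$

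For general $d$ and $K=\operatorname{diag}(k_i)$, the system decouples. We have $J=d\bar\jmath-\sum_ir_i$ and $\nabla J=\operatorname{diag}(j'(k_i))$, and the margin is of order $\min_ir_i^2$.

Start with all $r_i=r_0/(2d)$, and perform stages $l=d,d-1,\dots,2$. At the start of stage $l$, the coordinates $r_1,\dots,r_l$ share a value $\alpha$, and the others are larger. For time $\alpha/2$, decrease $r_1,\dots,r_{l-1}$ at unit speed and increase $r_l$ at speed $2d$. Then $r_l\le2d\alpha\le r_0$, and throughout the stage
$$-\dot J\ge d,\qquad|\dot K|\le cd^2\alpha,\qquad g\le c\sqrt d/\alpha.$$
The cosine between $-\dot K$ and $\nabla J$ is thus at least $1/(cd^{3/2})$. Each stage halves $r_1$, so the margin falls from order $d^{-2}$ to order $4^{-d}d^{-2}$.

For small $\eta$, divide each of these smooth arcs into chords with lengths in $[\eta/2,\eta]$. The chords retain half of the cosine bound, and $g\ge1/c$ along the path. After enlarging $c$, they form a run of (4.1) with exact gradients and $(cd^{3/2})^{-1}$-admissible directions. ∎
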